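\documentclass[11pt,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand\Bc{{\cal B}}
\newcommand\code{{\cal C}}
\newcommand\Xc{{\cal X}}
\newcommand\Xhat{{\hat X}}
\newcommand\E{{\mathbb E}}

\begin{document}

\title{A One-Exchange Proof of the Formula for the Maximum Size of Block Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Chen, Tan, Wang and Han showed that the maximum size of a block code with minimum distance $d$ is the reciprocal of the infimum, over all distributions, of the probability that two independent and identically distributed words are at distance less than $d$. We give a simpler proof under the same hypotheses: the alphabet is arbitrary, the distance measure may be asymmetric, every word is at distance less than $d$ from itself, and only the measurability implicit in the original is assumed. We assign a weight to each word, insert one random word into a code, and delete the codewords that are too close to it. If the probability were too small, this exchange would raise the expected weight of every code by at least a fixed positive amount, which is impossible because the weights of codes are bounded. The tools are linearity of expectation, one supremum, and the nonnegativity of a square.
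\end{abstract}

\section{Introduction}

Let $M_n^\ast(d)$ be the maximum size of a code in $\Xc^n$ whose codewords are at distance at least $d$ from one another under a distance measure $\mu$. The classical lower bound on this number is due to Gilbert and Varshamov (GV) \cite{gilbert,varshamov}. Chang, Chen, Tan, Wang and Han \cite[Thm.~1]{chang} proved that the GV bound is one instance of an exact formula. For an arbitrary alphabet, and any measurable $\mu$ whose minimum is less than $d$ and is taken at every pair of equal words,
\begin{equation}
M_n^\ast(d)=\frac{1}{\inf_{P}\Pr\big[\min\{\mu(\Xhat,X),\mu(X,\Xhat)\}<d\big]},
\label{eq:formula}
\end{equation}
where $\Xhat$ and $X$ are independent words with common distribution $P$ on $\Xc^n$. For finite alphabets, \eqref{eq:formula} is the Motzkin--Straus form \cite{ms} of Tur\'an's theorem \cite{turan}; see also Korn \cite{korn}.

The substance of \eqref{eq:formula} is that no $P$ makes the probability smaller than $1/M_n^\ast(d)$. We know of three earlier routes to this inequality for general alphabets. The proof in \cite{chang} covers $\Xc^n$ greedily by balls of nearly minimal residual probability, and applies the Cauchy--Schwarz inequality to the resulting partition. A second route is to prove the finite theorem first, for instance by shifting mass \cite{ms} or by the random-order proof of the Caro--Wei bound \cite{caro,wei,alon}, then apply it to $N$ sampled words and let $N\to\infty$. Measure-theoretic forms of Tur\'an's theorem are treated in \cite{katona,bollobas,pikhurko}. The third route, and the simplest earlier one known to us, is the proof of Tur\'an's theorem by Chao and Yu \cite{chaoyu}, which carries over directly. It extracts a code from an infinite i.i.d.\ sequence, applies Jensen's inequality and sums a geometric series.

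All three routes produce a large code from many points. We show that it is enough to modify an arbitrary code by one point. This note does two things.
\begin{enumerate}
\item It proves \eqref{eq:formula}, in the generality of \cite{chang}, by averaging the effect of a single exchange on the weight of a code. The proof has no iteration, induction, partition, sequence of samples or reduction to the finite case, and it quotes no inequality.
\item It explains the proof as a weighted form of Gilbert's argument. For finite alphabets, this shows that every code that is locally optimal for a suitable weight meets the lower bound that \eqref{eq:formula} gives for the chosen $P$.
\end{enumerate}

The ingredients have precedents. Inserting a vertex and deleting its neighbors is a standard move in local search for heavy independent sets (e.g., \cite{nogueira}), and judging moves by an auxiliary objective is known as non-oblivious local search \cite{khanna}. Our weight is obtained from the reciprocal-degree weight of Caro and Wei \cite{caro,wei} by the familiar device of passing to a tangent line. We are not aware of an earlier proof of \eqref{eq:formula}, or of its finite case, that combines them in this way.

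Section~\ref{sec:main} contains the complete proof and compares it with the earlier ones. Section~\ref{sec:implications} explains the choice of weight and the link to the GV bound. Section~\ref{sec:conclusion} concludes.

\section{Maximal Code Size from a Single Exchange}
\label{sec:main}

The block length $n$ is fixed, so we write words of $\Xc^n$ as $x,u$, without superscripts. As in \cite{chang}, a distance measure is any real-valued function $\mu$ on $\Xc^n\times\Xc^n$ such that
\begin{equation}
\mu(x,x)=\mu_{\min}\triangleq\min_{u,v\in\Xc^n}\mu(u,v)\quad\text{for all }x\in\Xc^n.
\label{eq:cond}
\end{equation}
Fix $d>\mu_{\min}$. A \emph{distance-$d$ code}, or simply a \emph{code}, is a nonempty finite set $\code\subseteq\Xc^n$ with $\mu(u,v)\geq d$ for all distinct $u,v\in\code$. The supremum of the sizes of codes is $M_n^\ast(d)$. It may be infinite, and we read $1/0=\infty$ and $1/\infty=0$.

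Define the ball
\[
\Bc(x)\triangleq\big\{u\in\Xc^n:\min\{\mu(u,x),\mu(x,u)\}<d\big\}.
\]
A nonempty finite set is a code exactly when none of its words lies in the ball of another. The only properties of balls that we need are
\begin{equation}
x\in\Bc(x),\qquad\text{and}\qquad u\in\Bc(x)\iff x\in\Bc(u).
\label{eq:balls}
\end{equation}
For a word $X$ with distribution $P$, put
\begin{equation}
b(x)\triangleq\Pr[X\in\Bc(x)],\qquad q(P)\triangleq\E[b(X)].
\label{eq:bq}
\end{equation}
Thus $q(P)$ is the probability in \eqref{eq:formula}. We follow the implicit convention of \cite[Eqs.~(8), (11)--(13)]{chang} that balls are measurable and that this probability is given by the iterated integral \eqref{eq:bq}. Both hold whenever $\mu$ is jointly measurable.

\subsection{The Distance Spectrum Formula}

\begin{theorem}[Chang, Chen, Tan, Wang and Han]\label{thm:main}
Let $\Xc$ be any alphabet, let $n\geq1$, and let $\mu$ satisfy \eqref{eq:cond} and the measurability convention above. Then \eqref{eq:formula} holds for every $d>\mu_{\min}$; that is,
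\[
\inf_P q(P)=\frac1{M_n^\ast(d)}.
\]
\end{theorem}

\begin{IEEEproof}
Write $M=M_n^\ast(d)$.
\begin{enumerate}
\item Achievability (\emph{$q(P)\geq 1/M$ for every $P$}): We may assume $M<\infty$. Give words and codes the weights
\[
w(x)\triangleq\frac2M-b(x),\qquad w(\code)\triangleq\sum_{u\in\code}w(u).
\]
Every code has weight at most $2$, so $W\triangleq\sup_{\code}w(\code)$ is finite.

For any code $\code$ and any word $x$, the set $(\code\setminus\Bc(x))\cup\{x\}$ is again a code. Computing its weight with \eqref{eq:balls} gives
\begin{equation}
W\geq w(\code)+w(x)-\sum_{u\in\code}w(u)\,{\bf 1}\{x\in\Bc(u)\}.
\label{eq:exchange}
\end{equation}
Now average over $x$ with respect to $P$. Since $w(u)b(u)=1/M^2-(b(u)-1/M)^2\leq 1/M^2$ and $|\code|\leq M$,
\begin{equation}
W\geq w(\code)+\frac2M-q(P)-\sum_{u\in\code}w(u)b(u)
\geq w(\code)+\frac1M-q(P).
\label{eq:average}
\end{equation}
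Taking the supremum over $\code$ and cancelling $W$ yields $q(P)\geq1/M$.

\item Converse (\emph{$\inf_Pq(P)\leq1/M$}): As in \cite{ms,chang}, let $P$ be uniform on a code $\code$. Then $b(u)=1/|\code|$ for each $u\in\code$, so $q(P)=1/|\code|$. The infimum of $1/|\code|$ over all codes is $1/M$, whether or not $M$ is finite.
\end{enumerate}
\end{IEEEproof}

In words, a random exchange gains $2/M-q(P)$ on average and loses at most $1/M$ on average. The gain cannot exceed $1/M$, since a nearly heaviest code would then be improved beyond the supremum.

Note that the right side of \eqref{eq:exchange} is the exact weight of the new code. The argument is therefore unaffected if some weights are negative, if $x$ is already a codeword, or if some balls have probability zero. The supremum $W$ need not be attained.

\subsection{Comparison with Earlier Proofs}

First, the proof in \cite{chang} selects codewords recursively, each one minimizing a new residual probability to within $\epsilon$. It then shows that the recursion stops, splits the double integral along the resulting partition, bounds each part, applies the Cauchy--Schwarz inequality and lets $\epsilon\to0$. Here the weight is defined once, and \eqref{eq:exchange} and \eqref{eq:average} replace all of these steps.

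Second, the sampling route applies Tur\'an's theorem to $N$ i.i.d.\ words to get $\binom N2q(P)\geq\frac N2(\frac NM-1)$. This deduction is brief, but it needs a proof of the finite theorem before it and a limit after it. The proof above treats finite and infinite alphabets by the same lines.

Third, the argument of Chao and Yu \cite{chaoyu} reads as follows in our notation. Draw $X_0,X_1,\ldots$ independently from $P$, and keep $X_k$ if its ball contains no earlier term. The words kept form a code, so
\[
M\geq\sum_{k=0}^\infty\Pr[X_k\text{ is kept}]
=\sum_{k=0}^\infty\E\big[(1-b(X))^k\big]
\geq\sum_{k=0}^\infty(1-q(P))^k=\frac1{q(P)}.
\]
This is also short on the page, and our saving lies in what the proof rests on. The chain above needs arbitrarily many independent words, conditioning on $X_k$ to evaluate each term, Jensen's inequality, and the summation of an infinite series. The exchange proof needs none of these. It takes one expectation of a finite sum of bounded functions of one random word, and then one supremum. Its only nonlinear estimate is $(b-1/M)^2\geq0$. An estimate of this kind is already contained in the statement: for two words at distance at least $d$ from each other, with probabilities $p$ and $1-p$, the theorem asserts $p^2+(1-p)^2\geq\frac12$, which is $(p-\frac12)^2\geq0$.

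\section{Implications of the Exchange Argument}
\label{sec:implications}

This section is not needed for Theorem~\ref{thm:main}. Throughout it, $\Xc$ is finite, $P$ is fixed, and $q=q(P)$. By \eqref{eq:balls}, $q\geq\sum_xP(x)^2>0$.

\subsection{Relation to the GV and Caro--Wei Bounds}

Given any weight function $w$ on $\Xc^n$, call a code $\code$ \emph{stable} if no exchange $\code\mapsto(\code\setminus\Bc(x))\cup\{x\}$ increases its weight. A heaviest code is stable. Stability says that $w(x)\leq\sum_{u\in\code}w(u){\bf 1}\{x\in\Bc(u)\}$ for all $x$, and averaging gives
\begin{equation}
\E[w(X)]\leq\sum_{u\in\code}w(u)b(u).
\label{eq:stable}
\end{equation}

For $w\equiv1$, a code is stable exactly when its balls cover $\Xc^n$, and \eqref{eq:stable} is Gilbert's inequality $1\leq\sum_{u\in\code}b(u)$. It yields $|\code|\geq1/q$ when all balls have the same probability. For the Hamming distance and uniform $P$, this is the GV bound.

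When balls have unequal probabilities, a few large ones may cover the space, so the weight should favor small balls. If $b$ is everywhere positive, the choice $w=1/b$ turns \eqref{eq:stable} into the Caro--Wei bound $|\code|\geq\E[1/b(X)]$. However, $1/b$ can be unbounded on an infinite alphabet, and a convexity step is still needed to reach $1/q$. Both difficulties disappear when $1/b$ is replaced by its tangent line at $b=1/M$, namely $M^2(2/M-b)$. Up to the factor $M^2$, this is the weight used in Theorem~\ref{thm:main}.

\subsection{A Lower Bound for Locally Optimal Codes}

The tangent line at $b=q$ gives a weight that can be computed without knowing $M_n^\ast(d)$.

\begin{corollary}\label{cor:local}
Let $\Xc$ be finite and let $w(x)=2q-b(x)$. Starting from any code, repeated weight-increasing exchanges lead to a stable code in finitely many steps. Every stable code $\code$ satisfies
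\[
|\code|\geq\frac1q+\sum_{u\in\code}\Big(1-\frac{b(u)}q\Big)^2.
\]
\end{corollary}
\begin{IEEEproof}
There are finitely many codes, and none is visited twice because the weight strictly increases. For a stable code, \eqref{eq:stable} reads $q\leq\sum_{u\in\code}\big[q^2-(q-b(u))^2\big]$. Divide by $q^2$ and rearrange.
\end{IEEEproof}

\begin{example}
Take $n=1$, $\Xc=\{0,1,2\}$, $\mu(u,x)=|u-x|$, $d=2$ and $P$ uniform. The balls have probabilities $\frac23,1,\frac23$, so $1/q=\frac97$. No word can be added to the code $\{1\}$, although its size is below $1/q$. The weights in Corollary~\ref{cor:local} are $\frac89,\frac59,\frac89$, and the weight-increasing exchanges $\{1\}\mapsto\{0\}\mapsto\{0,2\}$ reach the optimal code.
\end{example}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The formula of \cite{chang} follows from one averaged exchange, once codes are compared by the weight $\sum_{u}(2/M-b(u))$ instead of by size. We leave two questions open.
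\begin{itemize}
\item Can exchanges that insert several words at once give short proofs of improvements to the GV bound for particular distance measures?
\item Is there a useful weight for the multi-wise distance constraints proposed in \cite{chang}? In that setting the inserted word no longer determines which codewords must be deleted.
\end{itemize}

\end{document}
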